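# Sharp tuning and multiplicative chaos for the simulated Bayesian estimator of the explosive Ornstein-Uhlenbeck process

Claude

*Autonomous unpublished manuscript*

**Abstract** Kohatsu-Higa et al. [9, 10] gave sufficient tuning conditions for a Bayesian estimator whose transition density is a Gaussian kernel estimate, with bandwidth $h$, built from $n$ Euler paths of $m$ steps. Their example is the ergodic Ornstein-Uhlenbeck process. We determine how far the method extends when the drift is explosive, so that $N$ observations give precision $\rho^{-N}$ for some $\rho>1$. We assume that $m\to\infty$, $h\to0$, and that $n$ and $1/h$ are subexponential in $N$. The simulated and exact posterior expectations then agree to order $o(\rho^{-N})$, in probability and uniformly over 1-Lipschitz functions, if and only if $m\rho^{-N}\to\infty$ and $nh\to\infty$. Under the first condition, we find a phase transition when $nh$ has a finite positive limit. Above an explicit critical value, the rescaled simulated posterior converges along subsequences to a singular multiplicative chaos, whose dimension we compute. Below it, every vague limit is purely atomic. For $nh\to\infty$ we also obtain the limit of the total variation error.

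## 1 Introduction

When the transition density of a Markov model is unknown, one can simulate the model, smooth the output with a kernel, and insert the result in Bayes' formula. The number of time steps $m$, the number of simulations $n$ and the bandwidth $h$ must then be tuned to the number of data $N$.

Kohatsu-Higa, Vayatis and Yasuda [10] studied this tuning for mixing observations. In [9] they treat the Ornstein-Uhlenbeck (OU) process

$$dX_t=-\theta X_t\,dt+dW_t$$

with $\theta$ in a compact subset of $(0,2)$. They take $n=C_1N^{\alpha_1}$, $h=C_2N^{-\alpha_2}$ and

$$m\ge\sqrt N,\qquad \alpha_2\ge\tfrac12,\qquad \alpha_1>8\alpha_2+1+c,\tag{1}$$

where $c>0$ depends on the model, and they state an error bound of order $N^{-1/2}$.

The corresponding maximum likelihood estimator was studied by Fermanian et al. [6] and by Kristensen et al. [11, 12], and [12] allows nonstationary data. These works give sufficient conditions and expansions in which $n$ is tied to $N$. In regular ergodic problems where all observations share the same draws, the simulation error is in general negligible only when $n/N\to\infty$ (see Armstrong et al. [2]).

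We ask what remains of (1) when the true parameter is negative. The data then grow like $\rho^N$ for some $\rho>1$, and the statistical error is of order $\rho^{-N}$ (Anderson [1]). We prove lower bounds on $m$ and $n$ together with matching upper bounds. No polynomial number of Euler steps reaches the statistical precision. On the other hand, $n$ may tend to infinity arbitrarily slowly, provided that $h\to0$ and $nh\to\infty$. To our knowledge, no necessary and sufficient tuning condition was known in this setting.

The mechanism is the following. On the scale of the posterior, the observation with index $N-j$ contributes a random factor that oscillates at distance $h\rho^j$. The simulated likelihood is thus a product of positive noises over a geometric sequence of scales. Such products are the multiplicative cascades of Kahane and Peyrière [8] (see also [7, 13]). We show that one of them is the limit of the simulated posterior.

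We borrow three ideas from that subject. They are the rooted measure of [8], the truncated second moment method as used by Berestycki [3], and the principle that strong disorder forces localization [4, 5]. The log-normal noise behind our total variation result is familiar from pseudo-marginal methods [14]. The additional difficulty here is that all scales are generated by the same $n$ simulations.

Section 2 gives the framework and the theorems. Section 3 contains the proofs. Section 4 collects the estimates on the kernel density estimator that they use.

## 2 Framework and Main Theorems

### 2.1 Framework

Let $\Theta$ be a compact interval with an interior point $\theta_0<0$. Let the prior density $\pi$ be continuous and positive on $\Theta$. Fix $\Delta>0$ and set

$$\rho=e^{-\theta_0\Delta}>1,\qquad \sigma^2=\frac{\rho^2-1}{2|\theta_0|},\qquad v=1-\rho^{-2}.$$

We write $\varphi$ and $\Phi$ for the standard normal density and distribution function, and $\varphi_a=a^{-1}\varphi(\cdot/a)$.

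**(i). (Observation process)** $Y_0$ is deterministic and $Y_i=\rho Y_{i-1}+\sigma\epsilon_i$, with $\epsilon_i$ i.i.d. standard normal. This is the OU process sampled with step $\Delta$. The sequence $\rho^{-i}Y_i$ converges a.s. to a nondegenerate Gaussian variable.

**(ii). (Approximating process)** For $k=1,\dots,n$, the Euler-Maruyama scheme started at $y$ ends at $X^{y,(k)}_{(m)}(\theta)=\mu_m(\theta)y+\sigma\xi_k(\theta)$, where

$$\mu_m(\theta)=\Big(1-\frac{\theta\Delta}{m}\Big)^m,\qquad \sigma\xi_k(\theta)=\sum_{i=0}^{m-1}\Big(1-\frac{\theta\Delta}{m}\Big)^{m-1-i}\big(W^k_{(i+1)\Delta/m}-W^k_{i\Delta/m}\big).$$

The Brownian motions $W^k$ are independent of each other and of the data. As in [9], they are shared by all $y$ and $\theta$.

**(iii). (Approximated transition density)** To simplify constants we write the bandwidth as $\sigma h$:

$$\hat p_\theta(y,z)=\frac1n\sum_{k=1}^n\varphi_{\sigma h}\big(X^{y,(k)}_{(m)}(\theta)-z\big).$$

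**(iv). (Estimators)** For $f\in C^1(\Theta)$,

$$\hat E^n_{N,m}[f]=\frac{\int f(\theta)\prod_{i=1}^N\hat p_\theta(Y_{i-1},Y_i)\,\pi(\theta)d\theta}{\int \prod_{i=1}^N\hat p_\theta(Y_{i-1},Y_i)\,\pi(\theta)d\theta}.$$

We define $E_N[f]$ in the same way from the exact transition density. The invariant density factor of [9] is omitted, since there is no invariant law. The error is

$$\mathcal D_N=\sup_{\|f'\|_\infty\le1}\big|\hat E^n_{N,m}[f]-E_N[f]\big|.$$

**(v). (Rescaled posteriors)** Put $\kappa_N=-\Delta\rho Y_{N-1}/\sigma$, so that $|\kappa_N|\rho^{-N}$ has an a.s. limit in $(0,\infty)$. Let $\Pi_N$ and $\hat\Pi_N$ be the exact and simulated posterior laws of $\kappa_N(\theta-\theta_0)$. Then $|\kappa_N|\mathcal D_N=d_W(\Pi_N,\hat\Pi_N)$, where $d_W$ is the 1-Wasserstein distance. The total variation distance, with values in $[0,1]$, is denoted by $d_{TV}$.

The following assumption is in force throughout.

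**Assumption (B):** The sequences $m,n,h$ are deterministic, $m\to\infty$, $h\to0$, and $\ln n+\ln(1/h)=o(N)$.

We also set

$$J=\Big\lfloor\frac{\ln(1/h)}{\ln\rho}\Big\rfloor,\qquad \omega_N=\frac{\rho^{-J}}h\in[1,\rho).$$

### 2.2 The Limit Measure

Fix $\lambda\in(0,\infty)$. Let $e$ be standard normal. Given $e$, let $\mathcal P$ be a Poisson process on $\mathbf R$ with constant intensity $\lambda\varphi(e)$. Define

$$V(s)=\frac1{\lambda\varphi(e)}\sum_{p\in\mathcal P}\varphi(p-s),\qquad H(\lambda)=E[V(0)\ln V(0)].$$

The process $V$ is smooth, positive and stationary, with mean one. By Lemma 1 in the Appendix, there is a unique $\lambda_c\in(0,\infty)$ such that

$$H(\lambda_c)=\ln\rho=|\theta_0|\Delta,$$

and $H(\lambda)<\ln\rho$ exactly when $\lambda>\lambda_c$.

Let $V_l$, $l\in\mathbf Z$, be independent copies of $V$, and let $\omega\in[1,\rho]$. The measures $\prod_{l=1}^RV_l(\omega\rho^lu)\,du$ form a positive martingale in $R$, so they have an a.s. vague limit $M^+$. Set

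$$M(du)=B_\infty(u)M^+(du),\qquad B_\infty(u)=\prod_{l\le0}\frac{V_l(\omega\rho^lu)}{V_l(0)}.$$

By Lemma 3, the last product converges to a positive continuous function of at most exponential growth.

Finally, let $\zeta\sim N(0,1/v)$ be independent of the $V_l$, and put $g(u)=\exp(\zeta u-u^2/(2v))$. We denote by $G$ and $G^M$ the probability measures proportional to $g(u)du$ and $g(u)M(du)$. The second is defined when $M\ne0$.

### 2.3 Parameter Tuning

**Theorem 1.** *Under Assumption (B), $\rho^N\mathcal D_N\to0$ in probability if and only if*

$$m\rho^{-N}\to\infty\qquad\text{and}\qquad nh\to\infty.$$

*If $m\le\rho^NN^{-3}$, then for each $f\in C^1(\Theta)$,*

$$m\big(\hat E^n_{N,m}[f]-E_N[f]\big)\to-\tfrac12\theta_0^2\Delta f'(\theta_0)\quad\text{in probability}.\tag{2}$$

**Theorem 2.** *Assume (B), $m\rho^{-N}\to\infty$ and $nh\to\lambda\in(0,\infty)$.*

*(i). Let $\lambda>\lambda_c$. Then $M\neq0$ a.s. Along any subsequence on which $\omega_N\to\omega$, the pair $(\Pi_N,\hat\Pi_N)$ converges in law, for $d_W$, to $(G,G^M)$. Almost surely, $G$ and $G^M$ have different means, and*

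$$\lim_{r\to0}\frac{\ln G^M([u-r,u+r])}{\ln r}=1-\frac{H(\lambda)}{|\theta_0|\Delta}\in(0,1)\quad\text{for }G^M\text{-a.e. }u.\tag{3}$$

*(ii). Let $\lambda<\lambda_c$. Then every limit in law of a subsequence of $\hat\Pi_N$, for the vague topology, is a.s. purely atomic (possibly zero).*

**Theorem 3.** *Assume (B), $m\rho^{-N}\to\infty$ and $nh\to\infty$. Put*

$$\tau_N^2=\frac J{nh}\sqrt{\frac{2\ln J}{\pi}}.$$

*Then $d_{TV}(\Pi_N,\hat\Pi_N)-\big(2\Phi(\tau_N/2)-1\big)\to0$ in probability.*

*Remark 1.* **(i).** For polynomial $n$ and $h$, the conditions on the exponents in (1) are replaced by $\alpha_1>\alpha_2>0$. Equality is not enough. When $\alpha_1=\alpha_2$, the product $C_1C_2$ decides between the two cases of Theorem 2. With $m\sim\sqrt N$ and $f'(\theta_0)\neq0$, (2) shows that the error is exactly of order $N^{-1/2}$.

**(ii).** In Theorem 3, the total variation error vanishes if and only if $nh\gg\ln(1/h)\sqrt{\ln\ln(1/h)}$. When $nh\to\infty$ is of smaller order than this, the Bayesian estimators are accurate although the two posteriors become mutually singular.

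**(iii).** We do not identify the limit when $\lambda=\lambda_c$ or $nh\to0$, and in Theorem 2 (ii) we do not exclude loss of mass at infinity. The lower bound of Theorem 1 covers all these cases. All limits in $N$ are in probability or in law.

## 3 The Explosive Ornstein-Uhlenbeck Process

Below, $c$ and $C$ are positive constants that do not depend on $N$ and may change from line to line.

### 3.1 Removing the Euler-Maruyama Approximation

The equation $\mu_m(\theta)=\rho$ is solved by

$$\theta_m=-\frac m\Delta(\rho^{1/m}-1)=\theta_0-\frac{\theta_0^2\Delta}{2m}+O(m^{-2}).\tag{4}$$

The variance of $\xi_k(\theta_m)$ is $s_m^2=\frac{\Delta}{m\sigma^2}\sum_{i<m}\rho^{2i/m}=1+O(1/m)$. Set $\xi_k=\xi_k(\theta_m)/s_m$ and $e_j=\epsilon_{N-j}$. These variables are i.i.d. standard normal. Define

$$\hat f(x)=\frac1n\sum_{k=1}^n\varphi_h(x-\xi_k),\qquad \zeta_N=\sum_{0\le j<N/2}\rho^{-j}e_j,\qquad g_N(u)=\exp\Big(\zeta_Nu-\frac{u^2}{2v}\Big),$$

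and the probability measures

$$\mathcal L_N(du)\propto\prod_{0\le j<N/2}\hat f(e_j-\rho^{-j}u)\,du,\qquad G_N(du)\propto g_N(u)\,du.$$

Let $\Gamma_N$ be the simulated posterior law of $u=\kappa_N(\theta-\theta_m)$. Thus $\hat\Pi_N$ is $\Gamma_N$ translated by

$$\delta_N=\kappa_N(\theta_m-\theta_0).$$

By (4), $\delta_N\to0$ when $m\rho^{-N}\to\infty$.

**Proposition 1.** *The following hold in probability.*

*(i). $\int_{|u|>N^2}|u|\,d\Gamma_N\to0$.*

*(ii). If $m\ge\rho^{N/2}$, then $d_{TV}(\Gamma_N,\mathcal L_N)\to0$. If in addition $\int|u|\,d\mathcal L_N$ is tight, then $d_W(\Gamma_N,\mathcal L_N)\to0$.*

*(iii). $d_{TV}(\Pi_N,G_N)+d_W(\Pi_N,G_N)\to0$.*

*Proof.* The variable $\xi_k(\theta)$ and its first two derivatives in $\theta$ are centered Gaussian, with variances bounded in $m$ and $\theta$. By Sobolev's inequality on $\Theta$, the variable $\sup_\theta(|\xi_k(\theta)|+|\xi_k'(\theta)|)$ has a Gaussian tail, uniformly in $m$. Since $\ln n=o(N)$, with probability tending to one,

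$$\max_{i\le N}|\epsilon_i|\le\sqrt N,\qquad \max_k\sup_\theta\big(|\xi_k(\theta)|+|\xi_k'(\theta)|\big)\le\sqrt N,\qquad |Y_{N-1}|\ge\rho^N/N.$$

We work on this event. The recursion for $Y$ gives $Y_{N-1-j}/Y_{N-1}=\rho^{-j}+O(N^2\rho^{-N})$ for $0\le j<N$. The standardized residual of observation $N-j$ is

$$\frac{Y_{N-j}-\mu_m(\theta)Y_{N-1-j}}{\sigma}=e_j-\frac{\mu_m(\theta)-\rho}{-\Delta\rho(\theta-\theta_m)}\cdot\frac{Y_{N-1-j}}{Y_{N-1}}\,u.\tag{5}$$

For large $m$, the first fraction on the right lies between two positive constants on $\Theta$. It equals $1+O(m^{-1}+|\theta-\theta_m|)$.

Consider the product of the $N$ factors $\sigma h\,\hat p_\theta(Y_{i-1},Y_i)$, each of which is at most one. For $|u|\le1$, the product is at least $\exp(-CN^2/h^2)$. For $|u|>N^2$, the factor with $j=0$ is at most $\exp(-cu^2/h^2)$. This proves (i), and the same bounds apply to $\mathcal L_N$.

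Now let $m\ge\rho^{N/2}$ and $|u|\le N^2$. Up to $O(\rho^{-N/3})$, the residual (5) equals $e_j-\rho^{-j}u$ for $j<N/2$ and $e_j$ for $j\ge N/2$. To the same accuracy, $\xi_k(\theta)$ equals $\xi_k$. These replacements multiply each kernel term by $\exp(O(N^2\rho^{-N/3}h^{-2}))$. By (B), they multiply the whole product by $1+o(1)$, uniformly. Also $\pi(\theta)\to\pi(\theta_0)$ uniformly on this range. This proves (ii).

The exact transition density is Gaussian, with a variance that is smooth and positive on $\Theta$. The same two steps, with $\theta_0$ in place of $\theta_m$ and $\varphi$ in place of $\hat f$, give (iii). □

### 3.2 Convergence above the Critical Value

In this section $nh\to\lambda\in(0,\infty]$ and $\omega_N\to\omega$. When $\lambda=\infty$ we put $V\equiv1$ and $H=0$, so that $M$ is Lebesgue measure.

We number the factors of $\mathcal L_N$ by the level $l=J-j$, and set

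$$\Lambda_l(u)=\frac{\hat f(e_{J-l}-h\omega_N\rho^lu)}{\varphi(e_{J-l})},\qquad A_R=\prod_{l=1}^R\Lambda_l,\qquad B=\prod_{J-N/2<l\le0}\frac{\Lambda_l}{\Lambda_l(0)}.$$

Then $\mathcal L_N(du)\propto B(u)A_J(u)du$. Write $P'$ and $E'$ for probability and expectation given $\xi_1,\dots,\xi_n$. The key observation is that under $P'$ the $\Lambda_l$ are independent and

$$E'\Lambda_l(u)=\int\hat f=1.$$

By Lemma 2, any finite family of the $\Lambda_l$ converges in law to the corresponding family $V_l(\omega\rho^l\,\cdot)$. By Lemma 3,

$$\ln B(u)\le|u|\sum_{l\le0}\rho^{l+1}D_l,\qquad \sup_{N,l}E[D_l^{1/10}]<\infty.\tag{6}$$

The same lemma shows that, on a compact set and for large $R$, the levels $l<-R$ contribute at most $C\sum_{l<-R}\rho^lD_l$ to $|\ln B|$. Moreover, $\zeta_N$ differs by $o_P(1)$ from $\sum_{j<J-R}\rho^{-j}e_j$, which is independent of $(B,A_R)$. Hence, for each $R$,

$$(\zeta_N,B,A_R)\to\Big(\zeta,\ B_\infty,\ \prod_{l=1}^RV_l(\omega\rho^l\,\cdot)\Big)\tag{7}$$

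in law, with locally uniform convergence of functions. It remains to show that the levels $l>R$ average out.

**Proposition 2.** *Let $\lambda\in(\lambda_c,\infty]$, and let $\chi\ge0$ be continuous, compactly supported and not identically zero. For every $\eta>0$,*

$$\lim_{R\to\infty}\limsup_{N\to\infty}P\Big(\Big|\int\chi\,(A_J-A_Rg_N)\,du\Big|>\eta\Big)=0.$$

*Furthermore, $\liminf_NP(\int\chi A_J\,du\ge c)>0$ for some $c>0$.*

*Proof.* We have $q^{-1}\ln E[V(0)^{1+q}]\to H<\ln\rho$ as $q\downarrow0$. So we can fix $q,\gamma\in(0,1)$ and $1<b<b_1<\rho$ such that $E[V(0)^{1+q}]<\gamma b^q$.

Put $r=\hat f/\varphi$. By Lemma 4, we may restrict to simulations for which $\int\hat f\,r^q\le\gamma b^q$ and for which (13) and (14) hold. The points $u,u'$ range over the support of $\chi$. We write $\varepsilon$ for any deterministic quantity that tends to zero when $N\to\infty$ and then $R\to\infty$.

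*Step 1: truncation.* Let $a_l=\min(l,\lfloor\ln J\rfloor)$. Let $\mathcal A(u)$ be the event that

$$|e_{J-l}|\le a_l\ \text{ for }R<l\le J,\qquad A_L(u)\le b^L\ \text{ for }R\le L\le J.$$

Under $Q_u=A_J(u)\cdot P'$, the variables $x_j=e_j-\rho^{-j}u$, $j<J$, are i.i.d. with density $\hat f$. By (13), the first condition fails with $Q_u$-probability at most $C\sum_{R<l\le J}e^{-2a_l}=\varepsilon$.

For the second condition, note that

$$A_L(u)\le\exp\Big(C\sum_{j<J}\rho^{-j}|e_j|\Big)\prod_{l=1}^Lr(x_{J-l}).$$

By Markov's inequality, the exponential exceeds $R$ with $Q_u$-probability at most $C/\ln R$. The product exceeds $b^L/L$ with $Q_u$-probability at most $L^q\gamma^L$. Summing over $L\ge R$, we obtain

$$Q_u(\mathcal A(u)^c)\le\varepsilon.\tag{8}$$

Set $Z(u)=A_J(u)1_{\mathcal A(u)}$. Then $E'\int\chi\,(A_J-Z)\le\varepsilon$.

*Step 2: pairs of points.* For $u\ne u'$, let $L=L(u,u')$ be the least integer $L\ge R$ with $|u-u'|\ge b_1^{-L}$. For $L<l\le J$ we have $\omega_N\rho^l|u-u'|\ge(\rho/b_1)^l$. Thus (14) gives

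$$E'\big[\Lambda_l(u)\Lambda_l(u');|e_{J-l}|\le a_l\big]\le \exp\big(uu'\rho^{2(l-J)}\big)+J^{-2}+C\exp\Big(\frac{l^2}2-\frac14\Big(\frac\rho{b_1}\Big)^{2l}\Big).$$

The product of these bounds over $L<l\le J$ is at most $(1+\varepsilon)\exp(uu'\sum_{0\le j<J-L}\rho^{-2j})$. For the remaining levels we use $A_{L\wedge J}(u')\le b^L$ and $E'A_{L\wedge J}(u)=1$. This yields

$$E'[Z(u)Z(u')]\le Cb^{L}.\tag{9}$$

The pairs with a given value $L>R$ have Lebesgue measure at most $Cb_1^{-L}$. Therefore

$$E'\iint_{L(u,u')>R}\chi(u)\chi(u')Z(u)Z(u')\,du\,du'\le C(b/b_1)^R.\tag{10}$$

For a fixed large $R$, (8), (9) and (10) bound $E'\int\chi Z$ from below and $E'(\int\chi Z)^2$ from above, uniformly in large $N$. The Paley-Zygmund inequality gives the last assertion of the proposition.

*Step 3: a conditional second moment.* Let $\mathcal F$ be generated by the simulations and the $e_j$ with $j\ge J-R$. Put

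$$\tilde g(u)=\prod_{j<J-R}\frac{\varphi(e_j-\rho^{-j}u)}{\varphi(e_j)}.$$

This function is independent of $\mathcal F$, under both $P'$ and $Q_u$. For fixed $R$, the ratio $\tilde g/g_N$ tends to one locally uniformly in probability. By direct computation and (13),

$$\big|E'[\tilde g(u)\tilde g(u')]-e^{uu'/v}\big|\le\varepsilon,\qquad\big|Q_u[\tilde g(u')]-e^{uu'/v}\big|\le\varepsilon,\qquad Q_u[\tilde g(u')^2]\le C.$$

Set $t(u)=Q_u(\mathcal A(u)^c\mid\mathcal F)^{1/2}$. The Cauchy-Schwarz inequality gives

$$E[Z(u)\tilde g(u')\mid\mathcal F]\ge A_R(u)\big(e^{uu'/v}-\varepsilon-Ct(u)\big).$$

When $L(u,u')=R$, Step 2 also gives

$$E[Z(u)Z(u')\mid\mathcal F]\le A_R(u)A_R(u')\big(e^{uu'/v}+\varepsilon\big).$$

Put $S=\int\chi A_R$ and expand the square. The terms in $e^{uu'/v}$ cancel, and we get

$$E\Big[\Big(\int\chi\,(Z-A_R\tilde g)\Big)^2\Bigm|\mathcal F\Big]\le\varepsilon S^2+CS\int\chi A_R\,t+T,$$

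where $T$ is the conditional expectation of the integral in (10). Here $E'S=\int\chi$ and $E'T\le\varepsilon$. By (8), $E'[A_R(u)t(u)]=Q_u[t(u)]\le\varepsilon$. So the right side tends to zero in probability in the iterated limit. Conditional Chebyshev's inequality and Step 1 finish the proof. □

**Proposition 3.** *If $\lambda\in(\lambda_c,\infty]$, then $M\ne0$ a.s., and $(G_N,\mathcal L_N)\to(G,G^M)$ in law for $d_W$.*

*Proof.* Combine (7) with Proposition 2 and let $R\to\infty$. We find that $(\zeta_N,B,A_Jdu)$ converges in law to $(\zeta,B_\infty,gM^+)$, with the vague topology for measures.

The last assertion of Proposition 2 gives $P(M^+\ne0)>0$. Each $V_l$ is positive and continuous, so $\{M^+\ne0\}$ is a tail event. It therefore has probability one.

For all $a,K>0$, independence under $P'$ gives

$$E\Big[1_{\{|e_0|\le K\}}\int e^{a|u|}A_J(u)\,du\Big]=E\int e^{a|u|}\int_{-K}^K\hat f(x-u)\,dx\,du\le C(a,K).$$

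Together with (6), this shows that $\int e^{|u|}BA_J\,du$ is tight. Hence the total mass and the first absolute moment of $BA_J\,du$ converge jointly with the measure itself. Normalizing gives the result. □

### 3.3 The Dimension of the Limit

*Proof of Theorem 2 (i).* The convergence follows from Propositions 1 and 3, since $\delta_N\to0$. The measures $G^M$ and $M^+$ differ by a positive continuous density. By scaling and stationarity, it is enough to prove (3) for $M^+$, with $\omega=1$ and $u\in[0,1]$.

By stationarity, $E[M^+(du)]=c_0\,du$ with $c_0\in(0,1]$. Choose the realization and a point $u\in[0,1]$ according to the probability $\hat P=c_0^{-1}M^+(du)\,dP$. We have

$$E[M^+(du)\mid V_1,\dots,V_L]=c_0\prod_{l=1}^LV_l(\rho^lu)\,du.$$

Hence, under $\hat P$, the processes $\hat V_l=V_l(\rho^lu+\cdot)$, $l\ge1$, are i.i.d. Their law is that of $V$ weighted by $V(0)$. In particular $\ln\hat V_l(0)$ is integrable, with mean $H(\lambda)$.

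Extend this sequence to an i.i.d. sequence indexed by $\mathbf Z$, and define

$$\hat M(ds)=\prod_{l\le0}\frac{\hat V_l(\rho^ls)}{\hat V_l(0)}\cdot\lim_{R\to\infty}\prod_{l=1}^R\hat V_l(\rho^ls)\,ds.$$

The first product converges to a positive continuous function. Indeed, the variable $D$ of Lemma 3 satisfies $E[V(0)\ln(1+D)]<\infty$ by Hölder's inequality and Lemma 1. The second factor is $M^+(u+ds)$, which is locally finite and charges every neighborhood of $0$, $\hat P$-a.s.

Thus $U_0=\ln\hat M([-1,1])$ is finite. Let $U_L$ be the same function of the shifted sequence $(\hat V_{l+L})_l$. The sequence $(U_L)$ is stationary and ergodic, and a change of scale gives

$$\ln\hat M([-\rho^{-L},\rho^{-L}])=-L\ln\rho+\sum_{l=1}^L\ln\hat V_l(0)+U_L.\tag{11}$$

The left side is nonincreasing in $L$. Hence $U_{L+1}-U_L\le\ln\rho-\ln\hat V_{L+1}(0)$, which is integrable. By the ergodic theorem, $U_L/L$ has an a.s. limit in $[-\infty,\infty)$. This limit is zero, because $U_L/L\to0$ in probability by stationarity. Dividing (11) by $-L\ln\rho$ gives (3) along $r=\rho^{-L}$, and monotonicity gives it for $r\to0$. In particular, $M$ is singular.

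Finally, condition on $M$. The function $z\mapsto\ln\int \exp(zu-u^2/(2v))M(du)$ is finite and analytic on $\mathbf R$. Its derivative at $\zeta$ is the mean of $G^M$, while the mean of $G$ is $v\zeta$. If the two means agreed with positive conditional probability, that derivative would equal $vz$ for all $z$. By uniqueness of Laplace transforms, $M$ would then be a multiple of Lebesgue measure, which is a contradiction. □

### 3.4 Localization below the Critical Value

**Proposition 4.** *Let $nh\to\lambda\in(0,\lambda_c)$ and let $I$ be a compact interval. Every limit in law of a subsequence of $\mathcal L_N(\,\cdot\mid I)$ is a.s. purely atomic.*

*Proof.* For each $l\ge1$, consider also the probability on $I$ obtained by deleting the factor $\Lambda_l$. Pass to a subsequence along which $\omega_N\to\omega$ and all these measures converge in law, jointly with the pairs $(e_{J-l},\Lambda_l)$. Denote the limits by $\nu$, $\nu_l$ and $(\bar e_l,F_l)$, where $F_l=V_l(\omega\rho^l\,\cdot)$. Then

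$$\nu=\frac{F_l\,\nu_l}{\int F_l\,d\nu_l}.\tag{12}$$

Given the simulations, the deleted factor is independent of the others. Its conditional law has a deterministic limit by Lemma 2. Therefore $(\bar e_l,F_l)$ is independent of $\nu_l$.

Let $\Omega_0$ be the event that $\nu$ has a nonzero diffuse part. By (12), it is also the event that $\nu_l$ has one. Suppose $P(\Omega_0)>0$. On $\Omega_0$, replace $\nu$ and $\nu_l$ by their normalized diffuse parts. Relation (12) is preserved.

For a measure $\mu$, let $q_l(\mu)$ be the largest mass of a closed interval of length $\rho^{-l}$. On $\Omega_0$ we have $q_l(\nu)\to0$. There is $c>0$ such that, given $\nu_l$, the following hold together with probability at least $1/2$: $\int F_l\,d\nu_l\le4$, and $F_l\ge c$ on an interval attaining $q_l(\nu_l)$. In that case $q_l(\nu)\ge c\,q_l(\nu_l)/4$. Consequently $q_l(\nu_l)\to0$ in probability on $\Omega_0$.

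Let $T(x)=\min(\max(x,\eta),1/\eta)$. Since $H(\lambda)>\ln\rho$, we can fix $\eta\in(0,1)$ so small that

$$H_\eta:=E[V(0)\ln T(V(0))]>\ln\rho+\ln(1+\eta).$$

Given $e$, the processes $V$ and $V\ln T(V)$ are stationary and square integrable. Their covariances vanish at infinity, because a Poisson process is mixing. Since $q_l(\nu_l)\to0$, the variances of $\int F_l\,d\nu_l$ and $\int F_l\ln T(F_l)\,d\nu_l$, given $\nu_l$ and $\bar e_l$, tend to zero in probability on $\Omega_0$. By (12),

$$\int\ln T(F_l)\,d\nu-E\big[V_l(0)\ln T(V_l(0))\bigm|\bar e_l\big]\to0$$

in probability on $\Omega_0$. These differences are bounded and the $\bar e_l$ are i.i.d. So, with $\Psi_L=\prod_{l=1}^LT(F_l)$,

$$\frac1L\int\ln\Psi_L\,d\nu\to H_\eta\quad\text{in probability on }\Omega_0.$$

On the other hand, $T$ is 1-Lipschitz, $E[T(V(0))]\le1+\eta$ and $E|V'(0)|\le\int|\varphi'|$. Hence

$$E\sup_I\Psi_L\le C\,E\int_I(\Psi_L+|\Psi_L'|)\,du\le C\rho^L(1+\eta)^L.$$

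By Markov's inequality, this contradicts the choice of $\eta$. □

*Proof of Theorem 2 (ii).* By Proposition 1 and $\delta_N\to0$, the sequences $\hat\Pi_N$ and $\mathcal L_N$ have the same vague limit points in law. Along a further subsequence, $\mathcal L_N$, $\mathcal L_N(I)$ and $\mathcal L_N(\,\cdot\mid I)$ converge jointly. On the interior of $I$, the first limit is the product of the other two. Apply Proposition 4 and let $I$ increase to $\mathbf R$. □

### 3.5 Necessity of the Tuning Conditions

*Proof of Theorem 1.* Sufficiency follows from Propositions 1 and 3 with $\lambda=\infty$. In that case $G^M=G$ for every limit point $\omega$.

Proposition 1 also gives, for arbitrary $m\to\infty$,

$$\hat E^n_{N,m}[f]=f(\theta_m)+O_P(N^2\rho^{-N}),\qquad E_N[f]=f(\theta_0)+O_P(\rho^{-N}).$$

With (4), this proves (2). From now on, suppose that $\rho^N\mathcal D_N\to0$ in probability.

*The number of time steps.* By (2), applied along subsequences, $m>\rho^NN^{-3}$ for large $N$. Proposition 1 then shows that

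$$\operatorname{median}(\mathcal L_N)-v\zeta_N+\delta_N\to0\quad\text{in probability}.$$

Let $i=\lfloor N/3\rfloor$. By (4), $\delta_N=c_N\rho^{-i}Y_i+o_P(1)$, where $c_N$ is deterministic and of exact order $\rho^N/m\le N^3$. The Gaussian variable $\rho^{-i}Y_i$ has variance bounded below and is independent of $(\mathcal L_N,\zeta_N)$. This forces $c_N\to0$, that is, $m\rho^{-N}\to\infty$. It follows that $\mathcal L_N-G_N\to0$ weakly, in probability.

*The number of simulations.* Suppose that $nh$ is bounded along a subsequence. Choose $j$ so that $\rho^{-j}=w_Nnh^2$ with $w_N\in[1,\rho)$. Then $j\to\infty$ and $j=o(N)$. Passing to a further subsequence, we may assume that $w_N\to w$, that $\beta_N=(nh)^{-2}\to\beta\in(0,\infty]$, and that $n$ either is constant or tends to infinity. With $p_k=n(e_j-\xi_k)$,

$$\psi_N(u):=\frac{\hat f(e_j-\rho^{-j}u)}{\hat f(e_j)}=\exp\Big(-\frac{w_N^2u^2}{2\beta_N}\Big)\frac{\sum_k\exp(-\beta_Np_k^2/2+w_Nup_k)}{\sum_k\exp(-\beta_Np_k^2/2)}.$$

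The point process $\{p_k\}$ has intensity at most one. If $n$ is constant, its law is fixed. Otherwise it converges, given $e_j$, to a Poisson process of intensity $\varphi(e_j)$. Thus $\psi_N$ converges in law, locally uniformly, to a positive continuous function $\psi$. When $\beta=\infty$, the limit is $\psi(u)=\exp(wup_*)$, where $p_*$ is the a.s. unique point nearest to zero.

Now replace $e_j$ by an independent copy, and mark the resulting objects with a tilde. The pair $(\psi_N,\tilde\psi_N)$ converges jointly in law. Moreover $P(\psi\ne\tilde\psi)>0$. Indeed, if $n\to\infty$, the two limits are independent and not deterministic. If $n$ is constant, then $\beta=\infty$ and $p_*\ne\tilde p_*$ a.s.

The replacement preserves the law of the model and changes $\zeta_N$ by $o_P(1)$. So both $\mathcal L_N$ and $\tilde{\mathcal L}_N$ are weakly close to $G_N$. The measures $\tilde\psi_N\mathcal L_N$ and $\psi_N\tilde{\mathcal L}_N$ are proportional. In any joint limit, $\tilde\psi G$ and $\psi G$ are therefore proportional. Since $\psi(0)=\tilde\psi(0)=1$, we get $\psi=\tilde\psi$ a.s., a contradiction. Hence $nh\to\infty$. □

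### 3.6 The Total Variation Error

*Proof of Theorem 3.* We may assume that $\tau_N\to\tau\in[0,\infty]$. Put $r=\hat f/\varphi$ and

$$\mathcal R(u)=\prod_{j<J}r(e_j-\rho^{-j}u).$$

By Section 3.2 with $\lambda=\infty$, the ratio $BA_J/(g_N\mathcal R)$ tends to one locally uniformly, and $\int BA_J/\int g_N\to1$, both in probability. Translating $G_N$ by $-\delta_N$ changes it by $o_P(1)$ in total variation. Hence Proposition 1 gives

$$d_{TV}(\Pi_N,\hat\Pi_N)=\int(1-\mathcal R)_+\,dG_N+o_P(1).$$

*The case $\tau<\infty$.* Let $a=\sqrt{2\ln J}$. Then $P(\max_{j<J}|e_j|>a)\to0$. The variable $1_{\{|e_0|\le a\}}/\varphi(e_0)$ has mean $2a$ and second moment $O(J)$. By Chebyshev's inequality, $\sum_{j<J}1/\varphi(e_j)\sim2aJ$ in probability.

Fix $u\ne u'$, and put $x_j=e_j-\rho^{-j}u$ and $x_j'=e_j-\rho^{-j}u'$. These shifts are square summable, so by contiguity both facts hold for $(x_j)$ and $(x_j')$. With $w_j=1/(nh\varphi(x_j))$, we obtain in probability

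$$\max_jw_j\to0,\qquad\frac1{2\sqrt\pi}\sum_jw_j\to\tau^2.$$

In addition, outside an event of probability $O(J^2\sqrt h)$, any two of the points $x_j,x_j'$ with different indices are at distance at least $\sqrt h$.

Condition on the $e_j$, and write $\bar f=E\hat f=\varphi_{\sqrt{1+h^2}}$. At all these points $E\,r(x)=1+O(h^2a^2)$, and

$$\operatorname{Cov}(r(x),r(x'))=\frac{\varphi_{\sqrt2h}(x-x')\,\varphi_{\sqrt{1+h^2/2}}\big(\frac{x+x'}2\big)-\bar f(x)\bar f(x')}{n\,\varphi(x)\varphi(x')}.$$

Thus $\operatorname{Var}r(x_j)\sim w_j/(2\sqrt\pi)$, uniformly in $j$. Covariances for different indices are $O(1/n)$, and $J^2/n\to0$. Also

$$|\operatorname{Cov}(r(x_j),r(x_j'))|\le \frac Cn+Cw_j\exp\big(-c\rho^{2(J-j)}\big),$$

and the sum of these bounds over $j$ tends to zero.

Write $r(x_j)-E\,r(x_j)=\sum_k\eta_{jk}$, where $\eta_{jk}$ is the centered contribution of $\xi_k$. Separation of the points gives

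$$\sum_j|\eta_{jk}|\le C\max_jw_j+CJ/n\to0.$$

By the Lindeberg theorem, $\sum_j(r(x_j)-1)$ and $\sum_j(r(x_j')-1)$ converge jointly to independent $N(0,\tau^2)$ variables.

Next, both $\operatorname{Var}\sum_j(\sum_k\eta_{jk})^2$ and $\sum_jE(\sum_k\eta_{jk})^4$ are at most

$$nE\Big(\sum_j\eta_{j1}^2\Big)^2+3\sum_{i,j}\operatorname{Cov}(r(x_i),r(x_j))^2\to0.$$

Hence $\sum_j(r(x_j)-1)^2\to\tau^2$ and $\max_j|r(x_j)-1|\to0$, and likewise for the $x_j'$.

Expanding the logarithm, we see that the conditional law of $(\ln\mathcal R(u),\ln\mathcal R(u'))$ tends in probability to that of two independent $N(-\tau^2/2,\tau^2)$ variables. The measure $G_N$ depends only on the $e_j$, is tight, and has bounded density. By Fubini's theorem, the conditional variance of $\int(1-\mathcal R)_+dG_N$ tends to zero. Its conditional mean tends to

$$\int\big(1-e^{\tau z-\tau^2/2}\big)_+\varphi(z)\,dz=2\Phi(\tau/2)-1.$$

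*The case $\tau=\infty$.* Fix $t\in(0,\infty)$. Choose $J'\le J$ with $J'\sqrt{2\ln J'/\pi}\,/(nh)\to t^2$. Then $J'\to\infty$, and the preceding argument applies to the product over $j<J'$. Its logarithm tends in law to $N(-t^2/2,t^2)$.

The product over $J'\le j<J$ equals $(1+o_P(1))A_{J-J'}(u)$, and $E[A_{J-J'}(u)]=1$. Letting $t\to\infty$, we get $\mathcal R(u)\to0$ in probability for each $u$. The total variation distance therefore tends to one. □

## 4 Appendix

### 4.1 The Entropy $H$

**Lemma 1.** *For $1<p<2$, we have $E[V(0)^p]\le1+\lambda^{1-p}\int\varphi^{2-p}$. The function $H$ is continuous and strictly decreasing, with $H(0+)=\infty$ and $H(\infty)=0$.*

*Proof.* Put $\ell=\lambda\varphi(e)$. Mecke's formula, subadditivity of $x^{p-1}$ and Jensen's inequality give

$$E[V(0)^p\mid e]=\int\varphi(x)\,E\big[(V(0)+\varphi(x)/\ell)^{p-1}\bigm|e\big]dx\le1+\ell^{1-p}.$$

This proves the moment bound. Since $0\le H\le(p-1)^{-1}\ln E[V(0)^p]$, it also gives $H(\infty)=0$.

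For $\lambda<\lambda'$, construct the first Poisson process by thinning the second. Given $e$ and the second process, the value of $V(0)$ for $\lambda$ is not constant, and its mean is the value for $\lambda'$. Strict convexity gives $H(\lambda)>H(\lambda')$. In this coupling $V(0)$ is continuous in probability in $\lambda$, so the moment bound gives continuity of $H$.

As $\lambda\to0$, with probability tending to one there is no point in $[-\lambda^{-1/2},\lambda^{-1/2}]$. The expected contribution of the other points to $V(0)$ tends to zero. Thus $V(0)\to0$ in probability while its mean is one. Uniform integrability fails, and hence $H(0+)=\infty$. □

### 4.2 The Kernel Estimate $\hat f$

In this section $h\to0$ and $nh\to\lambda\in(0,\infty]$. The variable $e$ is standard normal and independent of the simulations.

**Lemma 2.** *Take finitely many independent copies of $e$, with the same simulations for all of them. The pairs $(e,\hat f(e-h\,\cdot)/\varphi(e))$ converge jointly in law, locally uniformly, to independent copies of $(e,V)$. The conditional law of one pair, given the simulations, converges in probability to the law of $(e,V)$.*

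*Proof.* Condition on the copies of $e$, which are distinct. Suppose $\lambda<\infty$. The binomial processes $\{(e-\xi_k)/h\}_k$ converge jointly to independent Poisson processes of intensities $\lambda\varphi(e)$. Their intensities are bounded by $nh$, so the contribution of distant points is uniformly small in expectation on compact sets.

If $\lambda=\infty$, the function $\hat f(e-h\,\cdot)$ and its derivative have variances $O(1/(nh))$. Their means tend to $\varphi(e)$ and $0$, and Sobolev's inequality gives locally uniform convergence.

Finally, the result for two copies shows that the conditional expectation of any bounded continuous function of one pair has variance tending to zero. □

**Lemma 3.** *Let $\psi(s)=\ln\hat f(e-hs)-\ln\hat f(e)$. There is a random variable $D\ge0$ such that*

$$\psi(s)\le D|s|\ \ (s\in\mathbf R),\qquad|\psi(s)|\le D|s|\ \ (|s|\le1),\qquad P(D>t)\le Ct^{-1/8}.$$

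*The same holds for $\psi(s)=\ln V(s)-\ln V(0)$.*

*Proof.* Put $S=\sup_s\hat f(e-hs)\exp(-|s|)$ and $D=2+\ln(S/\hat f(e))$. For $|s|\ge1$ we have $\psi(s)\le(D-1)|s|$. The function $\psi(s)+s^2/2$ is a log-Laplace transform, so it is convex. It vanishes at zero and is at most $D-1/2$ at $\pm1$. This gives both inequalities for $|s|\le1$.

Since $\sup_s\varphi(p-s)\exp(-|s|)\le C\exp(-|p|)$, we have $ES\le C$. It remains to show that

$$P\big(\hat f(e)<\exp(-t^2)\big)\le Ct^{-1/4},\qquad t\ge2.$$

Each $\xi_k$ within distance $ht$ of $x$ contributes at least $1/(nh)$ to $\exp(t^2)\hat f(x)$. The exponential Markov inequality, together with $nh\ge c$, gives

$$P\big(\hat f(x)<\exp(-t^2)\big)\le C\exp\big(-ch^{-1}P(|\xi_1-x|\le ht)\big)\le C\big(\min(t,h^{-1})\,\varphi(|x|+1)\big)^{-1/2}.$$

Integrating against $\varphi(x)$ proves the claim for $t\le h^{-2}$.

For $t>h^{-2}$, Jensen's inequality gives $-\ln\hat f(e)\le(2nh^2)^{-1}\sum_k(e-\xi_k)^2$ for small $h$. The probability is then at most $(ht)^{-2}\le t^{-1}$.

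The smallest admissible $D$ is a lower semicontinuous function of $\psi$. So Lemma 2 transfers the result to $V$. □

**Lemma 4.** *Fix $q\in(0,1)$ and $K>0$. In probability, $\int\hat f^{1+q}\varphi^{-q}\to E[V(0)^{1+q}]$ and*

$$\sup_{0<|s|\le K}\frac1{|s|}\Big|\ln\int e^{sx}\hat f(x)\,dx-\frac{s^2}2\Big|\to0.\tag{13}$$

*With probability tending to one, for all $|s|,|s'|\le K$ and all integers $1\le a\le\ln J$,*

$$\int_{-a}^a\frac{\hat f(x-s)\hat f(x-s')}{\varphi(x)}\,dx\le e^{ss'}+J^{-2}+C\exp\Big(\frac{a^2}2-\frac{(s-s')^2}{4h^2}\Big).\tag{14}$$

*Proof.* For independent $Z_k\ge0$ and $1<p<2$, subadditivity and Jensen's inequality give $E(\sum Z_k)^p\le(\sum EZ_k)^p+\sum EZ_k^p$. Thus

$$E\hat f^p\le\bar f^p+(nh)^{1-p}\bar f,\qquad \bar f=\varphi_{\sqrt{1+h^2}}.$$

It follows that $\hat f(e)/\varphi(e)$ is bounded in $L^p$ for large $N$. Taking $p>1+q$ and using the last part of Lemma 2, we obtain the first claim.

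The derivative of the log-Laplace transform in (13) is increasing, and by the law of large numbers it converges to $s$ at each point. It therefore converges uniformly on compact sets, which proves (13).

For (14), let $w=1_{[-a,a]}/\varphi$. Since $J=O(\ln n)$, we have $\|w\|_\infty\le Ce^{a^2/2}\le n^{o(1)}$. The left side of (14) equals $n^{-2}\sum_{i,k}\Psi(\xi_i,\xi_k)$, where

$$\Psi(y,y')=\int\varphi_h(x-s-y)\varphi_h(x-s'-y')w(x)\,dx.$$

The diagonal terms contribute at most $n^{-1}\|w\|_\infty\varphi_{\sqrt2h}(s-s')$, which is bounded by the last term of (14). Since $\bar f(x)\le\varphi(x)e^{h^2x^2/2}$, the expectation of the off-diagonal part is at most $e^{ss'}+O(h)$. We show that this part concentrates.

Partition $\mathbf R$ into intervals of length $h$. The probability that one of them contains at least $t$ simulations is at most $n(nh)^{t-1}/t!$. This tends to zero for $t=\lceil nh\ln n\rceil$. Hence $\|\hat f\|_\infty\le C\ln n$ with probability tending to one.

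Let $\bar\Psi(y)=E\Psi(y,\xi_1)\le\|w\|_\infty$, and write

$$\sum_{i<k}\Psi(\xi_i,\xi_k)=\sum_k\sum_{i<k}\big(\Psi(\xi_i,\xi_k)-\bar\Psi(\xi_i)\big)+\sum_i(n-i)\bar\Psi(\xi_i).$$

The first sum on the right is a martingale in $k$. Discard its $k$-th increment whenever $\sup_x\sum_{i<k}\varphi_h(x-\xi_i)>Cn\ln n$. This rule is predictable, and it changes nothing on the event $\|\hat f\|_\infty\le C\ln n$. The remaining increments are bounded by $n^{1+o(1)}$, and so are the independent terms of the second sum.

By the Azuma-Hoeffding inequality, a deviation of $n^{7/4}$ from the mean occurs on that event with probability at most $\exp(-n^{1/2-o(1)})$. The terms with $i>k$ are treated in the same way.

The off-diagonal part and its mean are Lipschitz in $(s,s')$, with constant at most $Ch^{-2}\|w\|_\infty\le n^3$. Take a union bound over $a$ and over a grid of mesh $n^{-4}$. With probability tending to one, their difference is $O(n^{-1/4})$ uniformly. Since $h+n^{-1/4}=o(J^{-2})$, this proves (14). □
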